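\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\fw}{\mathfrak{w}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}
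\newcommand{\Int}{\operatorname{Int}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\YC}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Bounded orbits of linear control systems\\ on homogeneous spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when a linear control system on a homogeneous space $G/L$, satisfying the Lie algebra rank condition, has a bounded positive orbit from the origin $o$. We prove that this happens for some amplitude of the controls if and only if the center-unstable subgroup of the drift has a bounded orbit through $o$, in each of three cases: the drift is elliptic modulo the radical $R$ of $G$; the identity component of $L$ lies in $R$; or the linearization at $o$ is controllable and $G/R$ has finite center. With no such hypothesis, the drift does not decide the question. If $G/R$ is compact, in particular if $G$ is solvable, a trace formula gives the amplitude at which boundedness is lost. The case $L=\{e\}$ is a theorem of Ayala and Da Silva. On the group itself we also remove the rank condition from their theorem, and we characterize BIBO stability for every output homomorphism.
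\end{abstract}

\section{Introduction}

A linear control system on a Lie group $G$ has a drift that generates automorphisms and control fields that are right-invariant. Much of the interest of this class comes from its quotients. Jouan \cite[Theorem 5]{Jouan} proved that a transitive control-affine system whose vector fields are complete and generate a finite-dimensional Lie algebra is equivalent to a linear system on a homogeneous space $G/L$. In general $L$ is neither normal nor connected. Bilinear systems with an additive input and systems on nilmanifolds or flag manifolds arise in this way. Here we treat the systems whose drift has a zero, which is taken as the origin $o$.

On the group itself, boundedness is governed by the stable, central and unstable subgroups $G^-$, $G^0$, $G^+$ of the drift. Ayala and Da Silva \cite[Theorem 4.4]{AD} showed, under the Lie algebra rank condition (LARC), that the positive orbit of the identity is bounded if and only if every trajectory from the identity is bounded, and that this holds exactly when $G=G^-G^0$ with $G^0$ compact. Bounded control sets are related to the compactness of $G^0$ in \cite{ADZ,ADper,DSopen}. The inclusion of $G^{+,0}=G^0G^+$ in the positive orbit is proved in \cite{DS,ADfin}, and in a translated form in \cite{DSopen}, assuming an open reachable set and finite semisimple center. These boundedness criteria concern systems on groups. For affine systems on $\R^n$, control sets are studied by spectral methods in \cite{CSS}.

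This paper extends the theorem of Ayala and Da Silva to homogeneous spaces. Their condition says that $G^{+,0}$ is compact, and we replace it by the boundedness of the orbit $G^{+,0}o$. Let $R$ be the radical of $G$ and assume the LARC. Our main result, Theorem \ref{main}, shows that $G^{+,0}o$ is bounded if and only if the positive orbit of $o$ is bounded for some amplitude of the controls, and also if and only if all trajectories from $o$ are bounded for some amplitude. It applies in three cases: the drift is elliptic modulo $R$, which covers all homogeneous spaces of solvable groups; the identity component of $L$ lies in $R$, which covers all discrete quotients of all connected groups; or the linearization at $o$ is controllable and $G/R$ has finite center. Some hypothesis is needed, since Example \ref{lens} gives two systems with the same $G$, $L$ and drift, both with the LARC, and with opposite behavior.

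On $G/L$, unlike on $G$, the amplitude matters. In the first two cases we show that, once $G^{+,0}o$ is bounded, the answer for a given amplitude is decided by the sign of a Lyapunov exponent, provided this exponent is nonzero. For compact $G/R$ we obtain an explicit critical amplitude. In the third case we prove boundedness only for small amplitudes.

As an application we return to bounded-input, bounded-output (BIBO) stability. The characterization in \cite[Theorem 5.4]{AD} requires the kernel of the output homomorphism to be invariant under the drift, and its proof relies on the LARC. Theorem \ref{bibo} needs neither.

Section 2 sets up the systems and their semigroups. Section 3 relates compact invariant sets to the dynamical subgroups. Section 4 contains the main theorem, the dependence on the amplitude, and examples. Section 5 deals with BIBO stability.

\subsection*{Notations}

A set is \emph{bounded} if its closure is compact. The identity component of a Lie group $H$ is $H_1$. The radical and the nilradical of $\fg$ are $\fr$ and $\fn$, with connected subgroups $R$ and $N$. The lower central series of $N$ is $N=N^{(1)}\supset N^{(2)}\supset\cdots$, with Lie algebras $\fn^{(k)}$. Brackets are normalized by $\Ad(\exp Z)=\rme^{\ad Z}$. A linear map is \emph{elliptic} if it is semisimple with spectrum in $i\R$. Standard Lie theory, as in \cite{Knapp}, is used freely.

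\section{Preliminaries}

This section fixes the setting and the hypotheses, and proves two elementary lemmas.

\subsection{Linear vector fields and dynamical subgroups}

Let $G$ be a connected Lie group and $\{\varphi_t\}$ a flow of automorphisms of $G$, with $(d\varphi_t)_e=\rme^{t\DC}$. Write $\fg=\fg^+\oplus\fg^0\oplus\fg^-$ according to the sign of the real parts of the eigenvalues of the derivation $\DC$. Let $G^+$, $G^0$, $G^-$ be the corresponding \emph{connected} subgroups, and put
\[
\fp=\fg^+\oplus\fg^0,\qquad P=G^{+,0}=G^0G^+ .
\]
These four subgroups are closed and $\varphi$-invariant, $G^0$ normalizes $G^\pm$, and $\exp:\fg^\pm\to G^\pm$ is a diffeomorphism (see \cite[Proposition 2.9]{DS} and \cite[Section 2.2]{AD}). In particular, $\varphi_t(g)\to e$ as $t\to+\infty$ for $g\in G^-$.

Let $\hat G=G\rtimes_\varphi\R$ and $\hat\fg=\fg\oplus\R X$, where $\tau_t=\exp(tX)$ satisfies $\tau_tg\tau_{-t}=\varphi_t(g)$. Thus $\ad X=\DC$ on $\fg$. For a $\varphi$-invariant subgroup $H$ we write $\hat H=H\rtimes\R$ and $\hat\fh=\fh\oplus\R X$. The quotient of $\hat\fg$ by its radical is identified with $\fg/\fr$.

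We denote by $\Delta$ the hyperbolic part of $\ad X$. It is a diagonalizable derivation of $\hat\fg$ with kernel $\hat\fg^0$. It commutes with $\Ad(\hat G^0)$ and preserves every $\ad X$-invariant subspace.

\begin{lemma}\label{decomp}
If $\DC$ is elliptic on $\fg/\fr$, then it is elliptic on $\fg/\fn$. Moreover, $\fg^\pm\subset\fn$ and $G=NP=G^-P$.
\end{lemma}

\begin{proof}
Every derivation of $\fg$ maps $\fr$ into $\fn$. So $\fg/\fn$ is the direct sum of its center $\fr/\fn$, where $\DC$ vanishes, and its derived algebra, which is isomorphic to $\fg/\fr$. This gives the first assertion, hence $\fg^\pm\subset\fn$ and $G=NP$. Since $N^{(k)}/N^{(k+1)}$ is abelian and $\fn^{(k)}=(\fn^{(k)}\cap\fg^-)\oplus(\fn^{(k)}\cap\fp)$, we have $N^{(k)}\subset G^-N^{(k+1)}P$. Iterating gives $G=G^-P$.
\end{proof}

\subsection{Linear control systems on homogeneous spaces}

Let $L\subset G$ be a closed $\varphi$-invariant subgroup, with Lie algebra $\fl$. Put $M=G/L=\hat G/\hat L$ and $o=eL$. Each $Z\in\hat\fg$ induces the vector field $Z^*(x)=\frac{d}{dt}\big|_{t=0}\exp(tZ)x$ on $M$. The isotropy algebra of $x$ in $\hat\fg$ is denoted by $\fl_x$, so that $\fl_o=\hat\fl$.

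Fix $Y^1,\dots,Y^m\in\fg$ and a compact convex set $\Omega\subset\R^m$ with $0\in\inner\Omega$. Write $Y_u=\sum_iu_iY^i$. The \emph{linear control system} (LCS) of \emph{amplitude} $\rho>0$ is
\[
\dot x(t)=X^*(x(t))+Y_{u(t)}^*(x(t)),\qquad u(t)\in\rho\,\Omega, \tag{$\Sigma_M$}
\]
with piecewise constant controls. For $L=\{e\}$ this is the system $\Sigma_G$ of \cite{AD}. A \emph{trajectory} is a solution on $[0,+\infty)$.

Let $S_t\subset\hat G$ be the set of products
\[
\exp\big(t_k(X+Y_{u^k})\big)\cdots\exp\big(t_1(X+Y_{u^1})\big),\qquad u^i\in\rho\,\Omega,\quad t_i>0,\quad \textstyle\sum_it_i=t.
\]
Then $S_{t+t'}=S_tS_{t'}$, the set $\bigcup_{t\le1}S_t$ is bounded, and $S=\bigcup_{t>0}S_t$ is a semigroup. The \emph{positive orbit} of $x$ is $\OC^+(x)=Sx$. We have $S_t=\AC_t\tau_t$, where $\AC_t\ni e$ is the set reachable from $e$ in time $t$ by $\Sigma_G$. Hence $\AC=\bigcup_{t>0}\AC_t$ satisfies
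\begin{equation}\label{reach}
\AC_t\,\varphi_t(\AC)\subset\AC,\qquad t>0 .
\end{equation}

A set $Q\subset M$ is \emph{invariant} if $SQ\subset Q$. A nonempty compact set $Q$ is an \emph{invariant control set} if $\overline{\OC^+(x)}=Q$ for all $x\in Q$.

The \emph{LARC} holds if no proper $\DC$-invariant subalgebra of $\fg$ contains all the $Y^i$. In this case the vectors $X+Y_u$ generate $\hat\fg$, so $S$ has nonempty interior in $\hat G$ \cite{JS}. This interior is an ideal of $S$.

If $L'\supset L$ is closed and $\varphi$-invariant, the projection $G/L\to G/L'$ maps trajectories onto trajectories, and it is proper when $L'/L$ is compact. If $L'$ contains a closed normal $\varphi$-invariant subgroup $V$, we may regard $G/L'$ as a homogeneous space of $G/V$. The LARC passes to $G/V$, and the dynamical subgroups of $G/V$ are the images of those of $G$.

\begin{definition}\label{hyp}
We consider the following hypotheses on $\Sigma_M$:
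\begin{itemize}
\item[(a)] $\DC$ is elliptic on $\fg/\fr$;
\item[(b)] $\fl\subset\fr$;
\item[(c)] $G/R$ has finite center and $\fg=\fl+\operatorname{span}\{\DC^kY^i:\ k\ge0,\ 1\le i\le m\}$.
\end{itemize}
\end{definition}

Hypothesis (a) holds for every drift when $G/R$ is compact, and (b) holds when $L$ is discrete. The equality in (c) is Kalman's condition for the linearization of $\Sigma_M$ at $o$. It is a condition on $T_oM=\fg/\fl$ only.

\begin{lemma}\label{concat}
Let $f$ be a continuous map from $M$ to a manifold, bounded along each trajectory from $o$. Then $f(\OC^+(x))$ is bounded for some $x\in\OC^+(o)$. In particular, if every trajectory from $o$ is bounded, then $M$ contains a nonempty compact invariant set.
\end{lemma}

\begin{proof}
Suppose there is no such $x$, and fix a compact exhaustion $(C_k)$ of the target. Starting at $o$, alternate two steps: apply the zero control for one unit of time, then steer to a point whose image is outside $C_k$, for $k=1,2,\dots$. This gives a trajectory along which $f$ is unbounded. For the last assertion, take $f=\mathrm{id}$ and the set $\overline{\OC^+(x)}$.
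\end{proof}

\section{Dynamical subgroups and compact invariant sets}

We now show that compact invariant sets contain orbits of large subgroups. We also study how boundedness lifts through quotients by abelian normal subgroups.

\subsection{The orbit of the central subgroup}

\begin{lemma}\label{closed}
The orbit $G^0o$ is closed in $M$. If it is bounded, then $G^0=K(G^0\cap L)$ with $K$ compact. Consequently, $Po$ is bounded if and only if $G^0o$ and $G^+o$ are bounded.
\end{lemma}

\begin{proof}
Let $\fq_x$ be the normalizer of $\fl_x$ in $\hat\fg$. Both subspaces depend equivariantly, hence continuously, on $x$. Therefore
\[
\YC=\{x\in M:\ \Delta\fq_x\subset\fl_x\}
\]
is closed and $\hat G^0$-invariant. It contains $o$, because $\ad X$ vanishes on $\fq_o/\fl_o$ and so does its hyperbolic part. We show that each $\hat G^0$-orbit in $\YC$ is open in $\YC$. Each one is then closed, including $\hat G^0o=G^0o$.

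Let $y\in\YC$. Then $\fl_y$ is $\Delta$-invariant and $\fq_y\subset\fl_y+\hat\fg^0$. Choose a $\Delta$-invariant complement $\fm$ of $\fl_y+\hat\fg^0$, and note that $\Delta$ is invertible on $\fm$. Every point near $y$ has the form $g\exp(Z)y$, with $g\in\hat G^0$ and $Z\in\fm$ small. If this point lies in $\YC$, then $\Delta$ preserves $\rme^{\ad Z}\fl_y$. Hence
\[
\rme^{-\ad Z}\Delta\,\rme^{\ad Z}-\Delta=\ad\big(\Delta Z+O(|Z|^2)\big)
\]
preserves $\fl_y$, that is, $\Delta Z+O(|Z|^2)\in\fq_y$. Projecting onto $\fm$ gives $|\Delta Z|=O(|Z|^2)$. For small $Z$ this forces $Z=0$, as required.

A closed orbit is homeomorphic to $G^0/(G^0\cap L)$, which gives $K$. Finally, $Po=K(G^0\cap L)G^+o=KG^+o$, since $G^0$ normalizes $G^+$.
\end{proof}

\subsection{Interior elements of the system semigroup}

For $s\in\hat G$, let $P(s)$ be the connected subgroup whose Lie algebra is the sum of the generalized eigenspaces of $\Ad(s)$ for the eigenvalues of modulus at least $1$. The next lemma adapts the inductive method of \cite{DS,ADfin}; see \cite{CSC} for discrete-time systems. We will apply it to an interior element of $S$ in place of the drift, which is why no reachable set has to be open.

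\begin{lemma}\label{fill}
Let $s\in\inner S$ be such that $\Ad(s)$ is semisimple on $\fg/\fr$. Then for every $p\in P(s)$ there is $n\ge1$ with $ps^n\in S$. Consequently, every nonempty compact invariant set $Q\subset M$ contains an orbit of $P(s)$.
\end{lemma}

\begin{proof}
Define
\[
\Gamma=\{g\in\hat G:\ \text{for every }k\ge0\text{ there is }n>k\text{ with }s^{-k}gs^n\in S\}.
\]
This set contains $e$. It is a semigroup, since $s^{-k}ghs^{n'}=(s^{-k}gs^n)(s^{-n}hs^{n'})$. We prove that $P(s)\subset\Gamma$. Fix a neighborhood $U$ of $e$ with $Us\subset S$, and observe that
\begin{equation}\label{crit}
g\in s^jUs^{-j}\,\Gamma\ \text{ for arbitrarily large }j\quad\Longrightarrow\quad g\in\Gamma .
\end{equation}
Indeed, if $g=s^jas^{-j}h$ with $j\ge k$, $a\in U$ and $h\in\Gamma$, then
\[
s^{-k}gs^n=s^{j-k}(as)(s^{-j-1}hs^n),
\]
and this lies in $S$ for a suitable $n>j+1$.

If $Z$ belongs to the part of $\hat\fg$ with eigenvalues of modulus greater than $1$, then $s^{-j}\exp(Z)s^j\to e$. So $\exp Z\in\Gamma$ by (\ref{crit}).

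Let $\fc$ be the subalgebra with eigenvalues of modulus $1$. There is a chain $0=\fc_0\subset\dots\subset\fc_r=\fc$ of $\Ad(s)$-invariant subalgebras, each an ideal in the next, with $\Ad(s)$ semisimple on the quotients. To get it, intersect $\fc$ with the radical of $\hat\fg$, and refine the derived series of this intersection until its quotients are irreducible under $\Ad(s)$. Let $H_i$ be the connected subgroup with Lie algebra $\fc_i$, and suppose that $H_i\subset\Gamma$.

The powers of $\Ad(s)^{-1}$ are bounded on $\fc_{i+1}/\fc_i$. So, for $Z\in\fc_{i+1}$ small enough and every $j\ge0$, there is $Z_j\in\fc_{i+1}$ with $\exp Z_j\in U$ and $Z-\Ad(s^j)Z_j\in\fc_i$. Then $\exp Z\in s^j\exp(Z_j)s^{-j}H_i$, and (\ref{crit}) gives $\exp Z\in\Gamma$. As $\Gamma$ is a semigroup, $H_{i+1}\subset\Gamma$. By induction $H_r\subset\Gamma$, and hence $P(s)\subset\Gamma$.

Finally, the compact sets $s^nQ$ decrease, so they have a common point $y$. For $p\in P(s)$ and a suitable $n$ we get $py\in ps^nQ\subset Q$.
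\end{proof}

The following consequence is in the spirit of the theory of semigroups in semisimple groups \cite{SM}. We include the short proof and claim no novelty for it.

\begin{proposition}\label{semisimple}
Let $G$ be semisimple with finite center, and assume the LARC. If $M$ contains a nonempty compact invariant set $Q$, then $M$ is compact.
\end{proposition}

\begin{proof}
As $\DC$ is inner, $\hat G$ acts on $\fg$ through $\Int(\fg)$, where semisimple elements are dense. So we can choose $s\in\inner S$ with $\Ad(s)$ semisimple on $\fg$. Its hyperbolic part is $\rme^{\ad Z}$, with $Z$ in the closed positive chamber of some Iwasawa decomposition $G=KAN'$. Then $AN'\subset P(s)$, and Lemma \ref{fill} gives $y$ with $AN'y\subset Q$. Hence $M=Gy\subset KQ$, and $K$ is compact.
\end{proof}

\begin{corollary}\label{btoa}
Assume the LARC and (b). If $M$ contains a nonempty compact invariant set, then (a) holds.
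\end{corollary}

\begin{proof}
Let $\sigma:G\to\bar G=\Int(\fg/\fr)$ be the natural map, and write $\DC=\ad X_0$ on $\fg/\fr$. By Proposition \ref{semisimple}, $\bar G/\overline{\sigma(L)}$ is compact. For $l\in L$, the curve $\varphi_t(l)l^{-1}$ lies in $L_1\subset R\subset\ker\sigma$. So $\sigma(l)$ commutes with $\rme^{t\ad X_0}$, and therefore fixes $X_0$. It follows that the orbit $\bar GX_0$ is compact.

The elements of $\fg/\fr$ with bounded $\bar G$-orbit form an ideal, on which $\bar G$ preserves an inner product. The map $\ad X_0$ is skew-symmetric on this ideal and vanishes on the complementary one. Hence it is elliptic.
\end{proof}

Under (a), we can find an interior element with the same center-unstable subgroup as the drift, up to conjugation. The first step uses recurrence, as in \cite[Lemma 4.3]{AD}.

\begin{lemma}\label{element}
Assume the LARC and (a). There are $s\in\inner S$ and $c\in N$ such that $\Ad(s)$ is semisimple on $\fg/\fr$ and $P(s)=c\hat Pc^{-1}$.
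\end{lemma}

\begin{proof}
We first show that the closure $\Gamma$ of the image of $\AC$ in $G/N$ is all of $G/N$. By Lemma \ref{decomp}, there are $t_k\to+\infty$ with $\varphi_{t_k}\to\mathrm{id}$ pointwise on $G/N$. By (\ref{reach}), $\varphi_t(\Gamma)\subset\Gamma$ for $t>0$, hence for all $t\in\R$. Using (\ref{reach}) again, $\Gamma$ is a closed semigroup.

If $\gamma$ is the trajectory from the identity with constant control $u$, then $\exp(tY_u)=\lim_k\gamma(t/k)^k\in\Gamma$ for $t>0$. Thus $\Gamma\cap\Gamma^{-1}$ is a closed $\varphi$-invariant subgroup whose Lie algebra contains the images of the $Y^i$. The LARC gives $\Gamma=G/N$.

Choose a nonempty open set $O\subset G$ and $t_0>0$ with $O\tau_{t_0}\subset\inner S$. By density, there are $t>0$, $a\in\AC_t$ and $b\in O$ with $b\,\varphi_{t_0}(a)\in N$. Then
\[
s=(b\tau_{t_0})(a\tau_t)\in\inner S\cap N\tau_T,\qquad T=t_0+t .
\]
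On $\fg/\fr$ we have $\Ad(s)=\rme^{T\DC}$, which is semisimple.

Let $N^0$ be the connected subgroup with Lie algebra $\fn\cap\fg^0$. We claim that, for each $k$, the element $s$ is conjugate under $N$ to an element of $N^{(k)}N^0\tau_T$. This is clear for $k=1$. Consider such an element $\exp(Z_0+Z_1)\,n_0\tau_T$, where $Z_0\in\fn^{(k)}\cap\fg^0$ and $Z_1\in\fn^{(k)}\cap(\fg^+\oplus\fg^-)$. There is $W\in\fn^{(k)}$ with $W-\rme^{T\DC}W=Z_1$. Since $N^{(k)}$ is central in $N$ modulo $N^{(k+1)}$,
\[
\exp(-W)\exp(Z_0+Z_1)\,n_0\tau_T\exp(W)\in N^{(k+1)}\exp(Z_0)\,n_0\tau_T .
\]
This proves the claim. Hence $s=c\,n_0\tau_T\,c^{-1}$ for some $c\in N$ and $n_0\in N^0$.

The map $\Ad(n_0)$ preserves $\fg^+$, $\hat\fg^0$ and $\fg^-$, and it acts trivially on the quotients of the flag $\hat\fg\supset\fn^{(1)}\supset\fn^{(2)}\supset\cdots$. So on each of these three subspaces $\Ad(n_0\tau_T)$ and $\Ad(\tau_T)$ have the same eigenvalues. Therefore $P(n_0\tau_T)=\hat P$.
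\end{proof}

\begin{proposition}\label{contains}
Assume the LARC and (a). Then every nonempty compact invariant set $Q\subset M$ contains $Po$.
\end{proposition}

\begin{proof}
By Lemmas \ref{fill} and \ref{element}, there are $c\in N$ and $y\in M$ with $c\hat Py\subset Q$. The set $Q_0=\overline{\hat Py}$ is compact and $\hat P$-invariant, and $cQ_0\subset Q$.

By Lemma \ref{decomp} we can write $o=gpy$ with $g\in G^-$ and $p\in P$. Then
\[
\varphi_t(g)^{-1}o=\tau_tg^{-1}o=\tau_tpy\in Q_0 .
\]
Letting $t\to+\infty$ gives $o\in Q_0$, so $Po\subset Q_0$. Similarly, write $c=g'p'$ with $g'\in G^-$ and $p'\in P$. For $t>0$,
\[
\varphi_t(g')Q_0=\tau_tg'Q_0=\tau_tcQ_0\subset Q .
\]
Letting $t\to+\infty$ gives $Q_0\subset Q$.
\end{proof}

\subsection{Abelian fibers}\label{fibers}

Let $V$ be a closed, connected, abelian, normal and $\varphi$-invariant subgroup of $G$. Fix a Euclidean norm on its Lie algebra $\fv$. Put $\fw_x=\fv\cap\fl_x$ and $\fw=\fw_o$, and let $|v|_x$ be the distance from $v\in\fv$ to $\fw_x$. We have $\fw_{gx}=\Ad(g)\fw_x$ for $g\in\hat G$, so $\fw_x$ is constant along the orbits of $V$. The point $\exp(v)x$ depends only on $v$ modulo $\fw_x$.

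\begin{lemma}\label{proper}
Let $C\subset M$ be compact.
\begin{enumerate}
\item For each $Z\in\hat\fl$, the function $v\mapsto|[Z,v]|_o$ is bounded on the set $\{v\in\fv:\exp(v)o\in C\}$.
\item If $\DC$ is invertible on $\fv/\fw$, then $VL$ is closed, and there is $r>0$ such that $|v|_x\le r$ whenever $x$ and $\exp(v)x$ both lie in $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x=\exp(v)o\in C$. Then $\Ad(\exp v)Z=Z-[Z,v]$ belongs to $\fl_x$, so $[Z,v]^*(x)=Z^*(x)$. The right-hand side is bounded on $C$. The linear maps $\fv/\fw_x\to T_xM$ are injective and continuous in $x$, hence uniformly bounded below on $C$. Since $\fw_x=\fw$, item 1 follows.

For item 2, take $Z=X$. It follows that $\fv/\fw\to M$, $v\mapsto\exp(v)o$, is proper. So $Vo$ is closed, and hence so is $VL$. Choose a compact set $K\subset G$ with $C\subset Ko$. If $x=ko$ with $k\in K$ and $\exp(v)x\in C$, then $\exp(\Ad(k^{-1})v)o\in K^{-1}C$. This bounds $|\Ad(k^{-1})v|_o$, and therefore $|v|_x$.
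\end{proof}

The next lemma is a fiberwise form of the geometric series estimate in the proof of \cite[Theorem 4.4]{AD}.

\begin{lemma}\label{lift}
Suppose that $\DC$ is invertible on $\fv/\fw$, and let $\pi:M\to G/VL$ be the projection. Let $B\subset\hat G$ be bounded, and let $\fu\subset\fv$ be an $\Ad(B)$-invariant subspace. Assume that there are $a\ge1$ and $0<\theta<1$ with
\[
\|\Ad(b_k\cdots b_1)\|_{\fv/\fu}\le a\theta^k\qquad\text{for all }k\text{ and all }b_1,\dots,b_k\in B .
\]
Given compact sets $C_0\subset M$ and $C'\subset G/VL$, there is a compact subset of $M$ containing every finite sequence $x_0,\dots,x_n$ such that
\[
x_0\in C_0,\qquad\fu\subset\fw_{x_0},\qquad x_k\in Bx_{k-1},\qquad\pi(x_k)\in C' .
\]
\end{lemma}

\begin{proof}
Choose a compact set $C\supset C_0$ with $\pi(C)\supset C'$. Write $x_k=b_kx_{k-1}$, and pick $y_k\in C\cap Vx_k$ with $y_0=x_0$. The points $b_ky_{k-1}$ and $y_k$ lie in one $V$-orbit and in the compact set $C\cup\overline BC$. By Lemma \ref{proper}, $b_ky_{k-1}=\exp(w_k)y_k$ with $|w_k|\le r$, where $r$ does not depend on the sequence. Thus
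\[
x_k=\exp(v_k)y_k,\qquad\text{where }v_0=0\text{ and }v_k=\Ad(b_k)v_{k-1}+w_k .
\]
The norm of $v_k$ modulo $\fu$ is at most $ar/(1-\theta)$. Since $\fu\subset\fw_{x_k}=\fw_{y_k}$, the point $x_k$ lies in $\exp\{v:|v|\le ar/(1-\theta)\}\,C$.
\end{proof}

\section{Linear control systems with bounded orbits}

In this section we prove the main theorem, study the role of the amplitude, and show that the hypotheses cannot simply be omitted.

\subsection{The main theorem}

We start with a lemma on systems with controllable linearization. It says that the noncontracting directions of an abelian fiber have a bounded orbit.

\begin{lemma}\label{kalman}
Assume (c), and suppose that every trajectory from $o$ is bounded. Let $V$ be as in Section \ref{fibers}. Then there is an $\Ad(\hat L)$-invariant subspace $\fb$, with $\fv\cap\fp\subset\fb\subset\fv$, such that $\exp(\fb)o$ is bounded.
\end{lemma}

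\begin{proof}
By Kalman's condition, there is a space of dimension $\dim M$ of piecewise constant controls on $[0,1]$ on which the end-point map from $o$ is a local diffeomorphism at the zero control. So there is a smooth map $v\mapsto s_v\in S_1$, defined on a ball $U\subset\fv$ centered at $0$, with $s_0=\tau_1$ and $s_vo=\exp(v)o$. The elements $l_v=\exp(-v)s_v$ lie in $\hat L$, and by continuity in $\hat L_1$. For $w\in\fv$,
\begin{equation}\label{affine}
s_v\exp(w)o=\exp(f_v(w))o,\qquad\text{where }f_v(w)=v+\Ad(l_v)w .
\end{equation}

Put $\fb=\{v\in\fv:[\hat\fl,v]\subset\fw\}$. This subspace is $\Ad(\hat L)$-invariant and contains $\fw$, and $\hat L_1$ acts trivially on $\fb/\fw$. Hence $s_v\exp(w)o=\exp(v+w)o$ for $v\in U\cap\fb$ and $w\in\fb$. So any point of $\exp(\fb)o$ can be steered to any other, and a single trajectory from $o$ visits a countable dense subset of $\exp(\fb)o$. This set is therefore bounded.

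It remains to show that $\DC$ has only eigenvalues with negative real part on $E=\fv/\fb$. The $f_v$ induce invertible affine maps of $E$. Let $\FC$ be the semigroup they generate.

We claim that $\FC$ is bounded in the vector space of affine maps of $E$. Apply item 1 of Lemma \ref{proper} to a basis of $\hat\fl$. Together with (\ref{affine}), it shows that each sequence $f_{v_k}\cdots f_{v_1}(0)$, $k\ge1$, is bounded in $E$. By the concatenation argument of Lemma \ref{concat}, some point of $\FC(0)$ has a bounded $\FC$-orbit. The points with bounded $\FC$-orbit form an affine subspace, which each element of $\FC$ maps into, and hence onto, itself. This subspace thus contains $0$, and then all the points $f_v(0)=v+\fb$ with $v\in U$. So it is $E$, and the claim follows.

In particular $f_0=\rme^{\DC}$ has bounded powers on $E$. Hence $E=E^0\oplus E^-$, where $\DC$ is elliptic on $E^0$ and has eigenvalues with negative real part on $E^-$. Some sequence of powers $f_0^{n_k}$, with $n_k\to+\infty$, converges to the projection $\Pi$ onto $E^0$ along $E^-$. The compact semigroup $\overline\FC$ therefore contains $f_0^{-1}\Pi f_v$. Let $h_v$ be the restriction of this map to $E^0$. Then $h_v$ is an affine map of $E^0$, it is smooth in $v$, and $h_0=\mathrm{id}$.

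For $v\in\fv$, let $\xi_v=\frac d{dt}\big|_{t=0}h_{tv}$. This is an affine vector field on $E^0$, linear in $v$, with $\xi_v(0)=f_0^{-1}\Pi(v+\fb)$. Since $(h_{v/k})^k\to\exp\xi_v$, the group generated by the maps $\exp\xi_v$ is bounded. Its closure is a compact group of affine maps of $E^0$. The orbit of $0$ under this compact group is open, because the vectors $\xi_v(0)$ span $E^0$. A vector space with a nonempty compact open subset is trivial, so $E^0=0$.
\end{proof}

\begin{theorem}\label{main}
Let $G$ be a connected Lie group, $L$ a closed $\varphi$-invariant subgroup, and $\Sigma_M$ an LCS on $M=G/L$. Assume the LARC and at least one of the hypotheses (a), (b), (c). Then the following are equivalent:
\begin{enumerate}
\item the orbit $G^{+,0}o$ is bounded;
\item for some $\rho>0$, the positive orbit $\OC^+(o)$ is bounded;
\item for some $\rho>0$, every trajectory from $o$ is bounded.
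\end{enumerate}
The implications $1\Rightarrow2\Rightarrow3$ hold for every LCS on $M$, without these assumptions.
\end{theorem}

\begin{proof}
$(1\Rightarrow2)$ Consider the system on $G/P$. The linearization of its drift at the origin is the map induced by $\DC$ on $\fg/\fp$, whose eigenvalues have negative real part. In a chart, take a small sublevel set of a quadratic Lyapunov function. The drift points strictly inward along its boundary, and so does $X^*+Y_u^*$ for small $u$. Hence, for small $\rho$, there is a compact set $K\subset G$ with
\begin{equation}\label{small}
\AC\subset KP .
\end{equation}
Then $\OC^+(o)=\AC o\subset KPo$ is bounded.

$(2\Rightarrow3)$ This is immediate.

$(3\Rightarrow1)$ Fix $\rho$ as in item 3. By Lemma \ref{concat}, $M$ contains a nonempty compact invariant set. Under (a), Proposition \ref{contains} shows that $Po$ is bounded. Corollary \ref{btoa} reduces (b) to (a).

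Under (c) we use induction on $\dim G$. If $R$ is trivial, then $M$ is compact by Proposition \ref{semisimple}. Otherwise, let $V$ be the closure of the last nontrivial term of the derived series of $R$, and let $\fb$ be given by Lemma \ref{kalman}. The closure $L'$ of $\exp(\fb)L$ is a $\varphi$-invariant subgroup, and $L'/L$ is compact. So $M\to G/L'$ is proper, and all our assumptions pass to $G/L'$. Replacing $L$ by $L'$, we may suppose that
\[
\fu:=\fv\cap\fp\subset\fw .
\]
The eigenvalues of $\DC$ on $\fv/\fu$ have negative real part. In particular $\DC$ is invertible on $\fv/\fw$, and $VL$ is closed by Lemma \ref{proper}. The assumptions also pass to $G/VL$, viewed as a homogeneous space of $G/V$. By induction, the orbit of its origin under $P$ is bounded. Let $C'$ be the closure of that orbit. By Lemma \ref{closed}, it suffices to bound $G^+o$ and $G^0o$.

Every element of $G^+$ has the form $\varphi_n(g)$, with $n\ge0$ and $g$ in a fixed compact neighborhood of $e$ in $G^+$. The points $x_k=\tau_kgo=\varphi_k(g)o$ project into $C'$. Moreover $\fu=\Ad(g)\fu\subset\fw_{x_0}$. Lemma \ref{lift}, with $B=\{\tau_1\}$, shows that $G^+o$ is bounded.

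Lemma \ref{closed}, applied to $G/VL$, gives $G^0=K(G^0\cap VL)$ with $K$ compact. Let $g\in G^0\cap VL$. As $\fu\subset\fw$, we have $go=\exp(v)o$ for some $v\in\fv\cap\fg^-$. The algebra $\fl_{go}=\Ad(g)\hat\fl$ is $\Delta$-invariant and contains $\Ad(\exp v)X=X-\DC v$. So it contains the $\fg^-$-component of this vector. Thus $\DC v\in\fw_{go}=\fw$, which gives $v\in\fw$ and $go=o$. Therefore $G^0o=Ko$ is bounded.
\end{proof}

\subsection{The amplitude of the controls}

Choose a maximal chain $\fn=\fn_0\supsetneq\fn_1\supsetneq\dots\supsetneq\fn_r=0$ of $\DC$-invariant ideals of $\fg$. The quotients $\fv_j=\fn_{j-1}/\fn_j$ are irreducible $\hat G$-modules. By Engel's theorem $\fn$ acts trivially on them, so they are abelian. Put
\[
J=\{j:\ \tr(\DC|_{\fv_j})<0\ \text{ and }\ \fn_{j-1}\not\subset\fn_j+\fl\},
\]
\[
\kappa(\rho)=\max_{j\in J}\ \limsup_{t\to+\infty}\frac1t\log\sup_{s\in S_t}\|\Ad(s)|_{\fv_j}\|,
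\]
with $\kappa=-\infty$ if $J$ is empty. Thus $\kappa(\rho)$ is the largest Lyapunov exponent of the bilinear systems $\dot v=(\DC+\ad Y_u)v$ on the spaces $\fv_j$, $j\in J$.

\begin{theorem}\label{amplitude}
Assume the LARC and one of (a), (b). For each fixed $\rho>0$:
\begin{enumerate}
\item $\OC^+(o)$ is bounded if and only if every trajectory from $o$ is bounded. In this case $\overline{\OC^+(o)}$ is the only compact invariant control set, and it contains $G^{+,0}o$.
\item If $G^{+,0}o$ is bounded and $\kappa(\rho)<0$, then $\OC^+(x)$ is bounded for every $x\in M$.
\item If $\OC^+(o)$ is bounded, then $\kappa(\rho)\le0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each item, $M$ contains a nonempty compact invariant set for some amplitude, by Lemma \ref{concat} and the implication $1\Rightarrow2$ of Theorem \ref{main}. By Corollary \ref{btoa} we may therefore assume (a).

1. If all trajectories from $o$ are bounded, there is a nonempty compact invariant set. By Proposition \ref{contains}, every such set contains $Po$, and hence $\overline{\OC^+(o)}$. So $\overline{\OC^+(o)}$ is the smallest nonempty compact invariant set, which proves all the assertions.

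For the other two items we pass to the universal cover of $G$, so that the connected subgroups $N_j$ with Lie algebras $\fn_j$ are closed. Let $M_j=G/\overline{N_jL}$, with origin $o_j$, so that $M_r=M$. We apply Section \ref{fibers} to $M_j$, viewed as a homogeneous space of $G/N_j$, with $V=N_{j-1}/N_j$.

By Lemma \ref{decomp}, $P$ is transitive on $M_0$ and $\Delta\hat\fg\subset\fn$. Since $[\Delta,\ad Z]=\ad(\Delta Z)$, the map $\Delta$ commutes with $\hat\fg$ on $\fv_j$. By irreducibility it acts there as a real scalar $\lambda_j$, which has the sign of $\tr(\DC|_{\fv_j})$.

2. We prove by induction on $j$ that $SC$ is bounded for every compact set $C\subset M_j$. For $j=0$ this holds because $M_0=Po_0$ is compact. Assume it for $j-1$, and let $\pi:M_j\to M_{j-1}$ be the projection.

If $\lambda_j\ge0$, then $N_{j-1}o_j\subset Po_j$. So the fiber $\overline{N_{j-1}o_j}$ of $\pi$ is compact, and $\pi$ is proper. If $\fn_{j-1}\subset\fn_j+\fl$, then $M_j=M_{j-1}$. In both cases the assertion follows.

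In the remaining case $j\in J$. Then $\DC$ is invertible on $\fv_j$, and by Lemma \ref{proper} the fibers of $\pi$ are the $V$-orbits. As $\kappa(\rho)<0$, Lemma \ref{lift} applies with
\[
\fu=0,\qquad B=S_1,\qquad C_0=\overline{\textstyle\bigcup_{t\le1}S_tC},\qquad C'=\overline{S\pi(C)} .
\]
It shows that $SC$ is bounded.

3. Fix $j\in J$. We prove that $\Ad(S)$ is bounded on $\fv_j$.

First, $\fw\ne\fv_j$. Indeed, $\Ad(g)X-X\in\fn_j+\fl$ for all $g\in N_jL$, hence for all $g\in\overline{N_jL}$. Differentiating, $\DC$ maps the Lie algebra of $\overline{N_jL}$ into $\fn_j+\fl$. If this algebra contained $\fn_{j-1}$, we would get $\fn_{j-1}=\DC\fn_{j-1}+\fn_j\subset\fn_j+\fl$, contrary to $j\in J$.

By irreducibility, $\bigcap_{y\in M_j}\fw_y=0$. So there are points $y_1,\dots,y_k\in M_j$ such that $\sum_i|\cdot|_{y_i}$ is a norm on $\fv_j$. Also, $\fw_y$ depends only on the image of $y$ in $M_0$, because the stabilizer of $\fw$ in $G$ is closed and contains $N$ and $L$.

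Let $Q=\overline{\OC^+(o_j)}$. It contains $Po_j$, so it projects onto $M_0$. Take $s_0\in\inner S$. The compact set $s_0Q$ lies in $\inner Q$, so there is $\varepsilon>0$ with $\exp(v)s_0Q\subset Q$ for $|v|\le\varepsilon$. For such $v$, and for $s\in S$ and $x\in s_0Q$, both $sx$ and $\exp(\Ad(s)v)sx$ lie in $Q$. By Lemma \ref{proper}, $|\Ad(s)v|_{sx}\le r$, with $r$ depending only on $Q$. Since $ss_0Q$ projects onto $M_0$, we get $|\Ad(s)v|_{y_i}\le r$ for every $i$. Hence $\Ad(S)$ is bounded on $\fv_j$.
\end{proof}

\begin{corollary}\label{critical}
Assume the LARC, and let $G/R$ be compact. Put
\[
\rho^*=\min_{j\in J}\ \frac{-\tr(\DC|_{\fv_j})}{\max_{u\in\Omega}\tr(\ad Y_u|_{\fv_j})}\in(0,+\infty],
\]
where a zero denominator or an empty $J$ gives $+\infty$. If $G^{+,0}o$ is bounded and $\rho<\rho^*$, then every positive orbit is bounded. If $G^{+,0}o$ is unbounded or $\rho>\rho^*$, then some trajectory from $o$ is unbounded.
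\end{corollary}

\begin{proof}
Hypothesis (a) holds. As $\fv_j$ is irreducible, the image of $\hat\fg$ in $\mathfrak{gl}(\fv_j)$ is reductive. Its semisimple part is a quotient of $\fg/\fr$, hence compact. By Schur's lemma, its center acts by scalars for a real or complex structure on $\fv_j$. So $\hat G$ acts on $\fv_j$ by similarities of some inner product, and $\|\Ad(s)|_{\fv_j}\|^{\dim\fv_j}=|\det\Ad(s)|_{\fv_j}|$. Therefore
\[
\kappa(\rho)=\max_{j\in J}\frac1{\dim\fv_j}\Big(\tr(\DC|_{\fv_j})+\rho\max_{u\in\Omega}\tr(\ad Y_u|_{\fv_j})\Big).
\]
This is negative for $\rho<\rho^*$ and positive for $\rho>\rho^*$. Now apply Theorem \ref{amplitude}.
\end{proof}

For nilpotent $G$ all the denominators vanish. So on every homogeneous space of a nilpotent group, under the LARC, the three conditions of Theorem \ref{main} are equivalent for each fixed $\rho$.

\subsection{Examples}

The first example shows that both behaviors occur at the critical amplitude.

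\begin{example}
The system $\dot x=(u_1-1)x+u_2$ is an LCS on $\R$, viewed as a homogeneous space of the $ax+b$ group, and $G^{+,0}o=\{0\}$. We have $\rho^*=1$ both for $\Omega=\{|u_1|+|u_2|\le1\}$ and for $\Omega=[-1,1]^2$. Take $\rho=1$. In the first case the interval $[-1,1]$ is invariant. In the second, the control $u=(1,1)$ gives $x(t)=t$.
\end{example}

The second shows that, under the LARC alone, no criterion can depend only on $G$, $L$ and the drift.

\begin{example}\label{lens}
On $\R^3$, with $o=0$, consider
\[
\dot x=-u_1y-u_2z,\qquad\dot y=-y+u_1(x+1),\qquad\dot z=-z+u_2(x-1).
\]
Brackets with the drift split the control fields into $y\partial_x$, $(x+1)\partial_y$, $z\partial_x$ and $(x-1)\partial_z$. Their linear parts generate $\mathfrak{sl}(3,\R)$. Moreover,
\[
\big[(x-1)\partial_z,[z\partial_x,(x+1)\partial_y]\big]=(x-1)\partial_y,
\]
so they generate $\partial_y$, and hence all translations. We thus have an LCS with the LARC, where $G=\mathrm{SL}(3,\R)\ltimes\R^3$, $L=\mathrm{SL}(3,\R)$, and $\varphi_t$ is conjugation by $\operatorname{diag}(1,\rme^{-t},\rme^{-t})$. The group $G^0$ contains the translations along the $x$-axis, so $G^{+,0}o$ is unbounded.

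Nevertheless, $\OC^+(o)$ is bounded for small $\rho$. Put
\[
q_+=\frac{y^2}6+\frac{z^2}2,\qquad q_-=\frac{y^2}2+\frac{z^2}6,\qquad h_\pm=\pm x-2+q_\pm .
\]
With $m_+=u_1y/3+u_2z$ and $m_-=-u_1y-u_2z/3$, direct differentiation gives
\[
\dot h_\pm=m_\pm h_\pm-(2+m_\pm)q_\pm .
\]
The set $Q=\{h_+\le0,\ h_-\le0\}$ is compact and contains $o$. For small $\rho$ we have $|m_\pm|\le2$ on a neighborhood of $Q$. There $\dot h_\pm\le m_\pm h_\pm$, so $Q$ is invariant.

Adding $\partial_x$ as a third control field changes neither $G$, $L$ nor the drift, and it gives an unbounded trajectory from $o$ for every $\rho$.
\end{example}

Here $G/R$ has trivial center, so Kalman's condition cannot be removed from (c). The last example shows that the finiteness of the center cannot be removed either.

\begin{example}
Let $G$ be the universal cover of $\mathrm{Sp}(4,\R)$, and $M$ the universal cover of the Lagrangian Grassmannian of $\R^4=\{(q,p):q,p\in\R^2\}$. Consider the system induced by
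\[
\dot q=(p_1,0)+Aq,\qquad\dot p=(0,q_2)-A^{\mathsf T}p,
\]
with control $A\in\mathfrak{gl}(2,\R)\cong\R^4$. The drift matrix $X_0$ satisfies $X_0^2=0$ and preserves the plane $\Lambda_0=\{p_1=q_2,\ p_2=q_1\}$. Let $o$ be a lift of $\Lambda_0$, and let $\varphi_t$ be conjugation by $\exp(tX_0)$. Then $G^0=G$, so $G^{+,0}o=M$ is unbounded.

The LARC holds, because $[X_0,\operatorname{diag}(I,-I)]$ has nonzero components in both off-diagonal blocks, which are inequivalent irreducible $\mathfrak{gl}(2,\R)$-modules. Kalman's condition holds because $\Lambda_0$ is the graph of a nondegenerate symmetric matrix, whose congruence class is open.

We show that $\OC^+(o)$ is bounded for every $\rho$, using Souriau's classical description of $M$. Identify $\R^4$ with $\mathbb C^2$, and for $\Lambda=U\R^2$ with $U\in\mathrm U(2)$ put $W_\Lambda=UU^{\mathsf T}$. Then $M=\{(\Lambda,\theta):\det W_\Lambda=\rme^{i\theta}\}$. Two planes $\Lambda,\Lambda'$ are transverse exactly when $1$ is not an eigenvalue of $W_\Lambda W_{\Lambda'}^{-1}$. So, along two paths in $M$ whose planes remain transverse, $\theta-\theta'$ varies by less than $4\pi$.

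Let $g_t$ be the fundamental matrix for any control, and put $\Lambda_\pm=\{p=\pm2q\}$. Since $\frac d{dt}\langle q,p\rangle=p_1^2+q_2^2\ge0$, the form $\langle q,p\rangle$ is positive definite on $g_t\Lambda_+$ for $t\ge0$. Hence $g_t\Lambda_+$ is transverse to $\Lambda_-$. It is also transverse to $g_t\Lambda_0$, because $\Lambda_+$ is transverse to $\Lambda_0$. So $\theta$ varies by less than $8\pi$ along every trajectory from $o$.
\end{example}

\section{BIBO stability}

We finally return to systems on the group. Following \cite{AD}, we say that $\Sigma_G$ is \emph{BIBO stable} relative to a homomorphism of Lie groups $F:G\to G'$ if $F$ is bounded along every trajectory from $e$. Let $\fh$ be the smallest $\DC$-invariant subalgebra containing the $Y^i$, and let $H^{+,0}\subset G$ be the connected subgroup with Lie algebra $\fh\cap\fp$. It need not be closed.

\begin{theorem}\label{bibo}
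Let $\Sigma_G$ be any LCS on a connected Lie group $G$, with any amplitude $\rho>0$, and let $F:G\to G'$ be any homomorphism of Lie groups. The following are equivalent:
\begin{enumerate}
\item $F(H^{+,0})$ is bounded;
\item $F(\OC^+(e))$ is bounded;
\item $\Sigma_G$ is BIBO stable relative to $F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Replace $G$ by the simply connected group with Lie algebra $\fh$, and compose $F$ with the natural map into $G$. We may then assume the LARC, so that $H^{+,0}=P$. Recall that $\OC^+(e)=\AC$.

$(2\Leftrightarrow3)$ Only $3\Rightarrow2$ needs proof. Lemma \ref{concat} gives $g\in G$ such that $\bigcup_{t>0}F(\AC_t)F(\varphi_t(g))$ is bounded. As $e\in\AC_t$, the curve $F(\varphi_t(g))$, $t>0$, is bounded. Hence $F(\AC)$ is bounded.

For the remaining implications we first reduce to an injective differential. Since $\varphi_t(P)=P$ and $\varphi_t(\AC)\subset\AC$ for $t\ge0$, items 1 and 2 are unchanged if $F$ is replaced by $(F,F\circ\varphi_{t_1},\dots,F\circ\varphi_{t_k})$ with $t_i\ge0$. For a suitable choice of times, the kernel of the differential of this map is $\bigcap_{t\ge0}\rme^{-t\DC}\ker(dF)_e$, which is a $\DC$-invariant ideal. Dividing by the corresponding closed connected subgroup, we may assume that $(dF)_e$ is injective. Then $\Ad(B)$ is bounded in $\mathrm{GL}(\fg)$ whenever $B\subset G$ and $F(B)$ is bounded.

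Either item 1, by (\ref{small}), or item 2 now implies that $\Ad(\AC)$ is bounded for some amplitude. The group $\Int(\fg/\fr)$ is closed in $\mathrm{GL}(\fg/\fr)$, so the system induced on it has a bounded positive orbit. By Proposition \ref{semisimple} this group is compact. Hence $G/R$ is compact, and (a) holds.

$(2\Rightarrow1)$ Take $s$ and $c$ from Lemma \ref{element}, and let $p\in cPc^{-1}$. By Lemma \ref{fill}, $ps^n\in S$ for some $n\ge1$. As $p\in G$, the elements $ps^n$ and $s^n$ lie in the same set $S_t=\AC_t\tau_t$. Thus $cPc^{-1}\subset\AC\AC^{-1}$, and $F(P)$ is bounded.

$(1\Rightarrow2)$ We have $G=NP$, the group $N$ acts trivially on each $\fv_j$, and $\Ad(P)$ is bounded. So $|\det\Ad(g)|_{\fv_j}|=1$ for all $g\in G$, and $\tr(\ad Y_u|_{\fv_j})=0$. Corollary \ref{critical} therefore applies to $G/P$ with $\rho^*=+\infty$. For every $\rho$ we get a compact set $K$ with $\AC\subset KP$, and $F(\AC)$ is bounded.
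\end{proof}

\begin{remark}
Take $F=\mathrm{id}$. For every LCS on a connected Lie group, $\OC^+(e)$ is bounded if and only if all trajectories from $e$ are bounded, and this holds exactly when $H^{+,0}$ has compact closure. Under the LARC the last condition says that $G^+$ is trivial and $G^0$ is compact, that is, $G=G^-G^0$ with $G^0$ compact. This recovers \cite[Theorem 4.4]{AD}.
\end{remark}

\end{document}
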